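# Sharp Smoothness Thresholds for Posterior Consistency in Binary Regression with Gaussian Process Priors

Claude

*Autonomous unpublished manuscript*

## Summary

A binary response is often related to several covariates by passing a squared exponential Gaussian process through a link function. Li, Wang, Lin, and Dey (2016) use a generalized extreme value link with inverse-gamma priors on the kernel hyperparameters. They state that the posterior is $L_1$ consistent at every continuous response function bounded away from zero and one, for any number $k$ of covariates. We show that this fails when $k\ge3$, and we determine how much smoothness restores it. For $s$-Hölder response functions on $[0,1]^k$ that are bounded away from zero and one, the posterior is consistent under every random design if $s>k(k-2)/8$, and under every fixed design if $s>k(k-2)/4$. Below either threshold we construct a design and a response function for which the posterior mass of a fixed neighborhood of the truth tends to zero along a subsequence. The probit and logit links have the same thresholds. The boundary values of $s$ are not decided. Both directions rest on a compression bound for the signs of the Gaussian process at arbitrarily placed points.

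**Keywords:** Gaussian process; Generalized extreme value link; Hyperprior; Posterior inconsistency; Sample compression.

## 1. Introduction

Gaussian process (GP) priors allow the success probability of a binary outcome to depend nonlinearly on covariates. The length scales of the process are rarely known, so they receive priors of their own, usually without regard to the number of covariates. Li et al. (2016) combine such a prior with a generalized extreme value (GEV) link. Their Theorem 1 asserts consistency of this GP-GEV model under random and fixed designs on a bounded subset of $\mathbb R^k$. It assumes only that the true response function is continuous and bounded away from zero and one.

The following situation shows what can go wrong. On most of the covariate space the success probability is $0.55$ and the observations are scattered. Elsewhere, replicated observations reveal a small, rapid oscillation. Fitting the oscillation requires short length scales, which then apply everywhere. If they are short enough, the scattered observations receive nearly independent success probabilities. A single binary response cannot distinguish a random probability with mean $0.55$ from the constant $0.55$, so the posterior may settle on functions far from the truth.

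Three lines of earlier work bear on this possibility. The first proves consistency through tests and sieves (Schwartz, 1965; Barron et al., 1999). Ghosal and Roy (2006) applied it to GP binary regression. For an inverse length scale with tail $\exp(-ct^q)$, their Remark 1 requires $q>k$. They also need a light tail for the variance, which the inverse-gamma prior does not have.

The second concerns rates. Van der Vaart and van Zanten (2009) obtained nearly minimax contraction with fixed variance and $q=k$. The inverse-gamma prior has $q=2$ in every dimension. These sufficient conditions do not say whether the posterior actually fails when $q<k$.

The third studies overfitting directly. Diaconis and Freedman (1993) showed that heavy-tailed mixtures of step function priors can be inconsistent at the constant $1/2$. The idea that independent random probabilities imitate a constant is taken from their work. Coram and Lalley (2006) proved consistency of related step function priors at every other response function.

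We give counterexamples for the standard GP hyperpriors, at nonconstant response functions, together with matching consistency theorems. Random designs need exactly half as much smoothness as fixed designs. The consistency theorems impose no tail condition on the variance or on the shape of the link.

Section 2 describes the model and states the results. Section 3 presents the bounds on sign patterns, Section 4 constructs the examples, and Section 5 concludes. Proofs are in Appendices A–D.

## 2. GP-GEV Binary Regression Model

### 2.1 Model and Priors

Let $Z$ be the centered GP on $\mathbb R^k$ with covariance $K(u,u')=\exp(-|u-u'|^2/2)$, and write $a\circ x=(a_1x_1,\dots,a_kx_k)$. Given covariates $x_i\in[0,1]^k$, the responses $y_i$ are independent Bernoulli variables with means $p(x_i)$, where

$$
p(x)=H_\xi\{\sqrt\alpha\,W(x)\},\qquad W(x)=Z(a\circ x),\qquad H_\xi(w)=1-\exp\{-(1-\xi w)_+^{-1/\xi}\}.
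$$

The case $\xi=0$ is defined by continuity. With $a_d=(2/\beta_d)^{1/2}$, the process $\sqrt\alpha W$ has the covariance $\alpha\exp\{-\sum_d(x_d-x_d')^2/\beta_d\}$ used by Li et al. (2016). Each $H_\xi$ is a continuous distribution function with $H_\xi(0)=1-e^{-1}>0.63$. Where $0<H_\xi(w)<1$, it is smooth in $(\xi,w)$ and has positive derivative in $w$.

Under the prior $\Pi$, the variables $Z,\xi,\alpha,a_1,\dots,a_k$ are independent. The distribution of $\xi$ is arbitrary, and $\alpha$ has a positive continuous density on $(0,\infty)$. For some $q>0$, all $d$ and all $t\ge1$, we consider the conditions

$$
\Pi(t\le a_d\le 2t)\ge c\,e^{-Ct^q}, \tag{1}
$$

$$
\Pi(a_d\ge t)\le C\,e^{-ct^q}. \tag{2}
$$

Every inverse-gamma prior on $\beta_d$ satisfies both with $q=2$. Throughout, $c$ and $C$ are positive constants that do not depend on $n$ and may change between occurrences.

### 2.2 Posterior Consistency and Its Failure

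Let $p_0$ be the true response function, $P_0$ the true law of the data, and $D_n$ the first $n$ observations. In a random design the $x_i$ are independent draws from a distribution $Q$, and

$$
U_\varepsilon=\Big\{p:\int|p-p_0|\,dQ<\varepsilon\Big\}.
$$

In a fixed design, $x_1,x_2,\dots$ is a deterministic sequence and $Q$ is replaced by the empirical distribution $Q_n$. Consistency means that $\Pi(U_\varepsilon\mid D_n)\to1$ almost surely for every $\varepsilon>0$.

For $s>0$, let $C^s$ be the class of functions on $[0,1]^k$ whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$. Define

$$
s_R=\frac{k(k-q)}{4q},\qquad s_F=\frac{k(k-q)}{2q}.
$$

**Theorem 1.** *Assume (1) with $q<k$. If $0<s<s_R$, there are a random design, a function $p_0\in C^s$ with values in $[1/2,3/4]$, and integers $n_j\to\infty$ such that*

$$
\Pi(U_{1/100}\mid D_{n_j})\to0\quad\text{almost surely.}
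$$

*If $0<s<s_F$, the same holds with a fixed design.*

**Theorem 2.** *Assume (1) and (2). Let $s>0$, and let $p_0\in C^s$ be bounded away from zero and one. If $s>s_R$, the posterior is consistent under every random design. If $s>s_F$, it is consistent under every fixed design.*

**Theorem 3.** *Replace $H_\xi$ by the standard normal or logistic distribution function. Then Theorem 2 holds unchanged. Theorem 1 holds with $p_0$ taking values in $[0.4,0.75]$ and with $1/100$ replaced by some $\varepsilon>0$.*

For inverse-gamma priors the thresholds are as follows.

| Number of covariates $k$ | 3 | 4 | 6 | 10 |
|---|---|---|---|---|
| Random design, $s_R$ | 3/8 | 1 | 3 | 10 |
| Fixed design, $s_F$ | 3/4 | 2 | 6 | 20 |

**Remark 1.** With the priors of Li et al. (2016), the examples satisfy all hypotheses of their Theorem 1 as printed in the article. Both of its assertions therefore fail for $k\ge3$.

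**Remark 2.** A gamma or log-normal prior on $\beta_d$ satisfies (1) for every $q>0$. For these priors, Theorem 1 gives inconsistency at every finite smoothness, even when $k=1$.

**Remark 3.** The thresholds can be anticipated heuristically. Fitting a $C^s$ function costs about $n^{k/(2s+k)}$ in log marginal likelihood. Dividing the domain into $M\ge n$ nearly independent cells costs $M^{q/k}$ in log prior mass. In a well separated fixed design, $M\approx n$ isolates all observations, at cost $n^{q/k}$. In a random design, about $n^2/M$ pairs still share a cell, and the smallest value of $M^{q/k}+n^2/M$ has order $n^{2q/(k+q)}$. Accordingly, put

$$
\gamma_0=\frac{2q}{k+q}\ \text{ (random design)},\qquad \gamma_0=\frac qk\ \text{ (fixed design)}. \tag{3}
$$

Then $s$ is below the relevant threshold exactly when $\gamma_0<k/(2s+k)$.

## 3. Sign Patterns of the Latent Process

Because $\alpha$ may be very large and $\xi$ is unrestricted, a uniform approximation to $W$ need not approximate $p$. We work instead with the signs of $W-t$. In this section constants depend only on $k$. A finite set is called *$M$-covered* if each of its points lies within distance $\sqrt k$ of one of $M$ centers.

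**Lemma 1.** *Let $\{u_1,\dots,u_m\}$ be $M$-covered, let $\Lambda\ge1+\log M$, and let $D$ be any positive diagonal matrix. Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $\Sigma=D\{K(u_i,u_{i'})\}D$. There is an integer $R\le CM\Lambda^k$ such that*

$$
\lambda_{R+(2k+1)j+1}\le e^{-\Lambda}\lambda_{j+1}
$$

*for every $j\ge0$ for which the left side is defined.*

For a finite set $S$, let $Z_S(u)=E\{Z(u)\mid Z(u'),\,u'\in S\}$ be the kriging predictor. Lemma 1 yields a sample compression property in the spirit of Floyd and Warmuth (1995).

**Lemma 2.** *Let $F$ be an $M$-covered set of at most $n$ points, where $n\ge2$. Let $t\in\mathbb R$, $C\log n\le\Lambda\le n$, and $CM\Lambda^k\le m\le n$. With probability at least $1-2e^{-cm\Lambda}$, there is $S\subset F$ with $|S|<m$ such that*

$$
\operatorname{sgn}\{Z(u)-t\}=\operatorname{sgn}\{Z_S(u)-t\}\quad\text{for all }u\in F.
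$$

No separation between the points is required. Call $(\operatorname{sgn}\{Z_S(u)-t\})_{u\in F}$ an *$m$-pattern* of $F$. Here $S$ ranges over subsets with $|S|<m$, while $t$ and the values on $S$ range over the reals.

**Lemma 3.** *Let $n\ge2$ and $1\le m\le n$. A set of at most $n$ points has at most $e^{Cm\log n}$ $m$-patterns. If $G$ is an equally spaced cubic grid, parallel to the axes, with at most $n$ points, the same bound holds for the $m$-patterns of all the sets $a\circ G$, $a\in(0,\infty)^k$, taken together as vectors indexed by $G$.*

We also use a standard form of Gaussian concentration.

**Lemma 4.** *Let $\nu$ be a measure on $[0,1]^k$ of mass at most one. Let $f_1,f_2$ be bounded measurable maps into $\mathbb R^k$ with $\sup_x\int K\{f_l(x),f_l(x')\}\,d\nu(x')\le\eta$ for $l=1,2$. If $\psi:\mathbb R^2\to[0,1]$ is $L$-Lipschitz, then $Y=\int\psi(Z\circ f_1,Z\circ f_2)\,d\nu$ satisfies*

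$$
P(|Y-EY|\ge r)\le2\exp\{-r^2/(4L^2\eta)\}.
$$

## 4. Construction of the Examples

### 4.1 The Response Function

Under the hypotheses of Theorem 1, choose $\gamma$ with $\gamma_0<\gamma<k/(2s+k)$. For a sample size $n$, put

$$
N=\lceil n^{\gamma/k}\rceil^k,\qquad B=n^{\gamma/k+\kappa},\qquad h=n^{-\gamma/k-2\kappa},\qquad A=n^{\gamma/q}.
$$

Since $\gamma(1+2s/k)<1$ and $q<k$, we can fix $\kappa\in(0,\gamma/k)$ so small that

$$
nh^{2s}\ge n^{\gamma+2\kappa},\qquad Ah\ge n^\kappa,\qquad B\le n^{1/k}. \tag{4}
$$

Let $G$ be a cubic grid with $N$ points and spacing $h$. Its diameter tends to zero with increasing $n$. Let $\mathcal L$ be the list of all $m$-patterns of the sets $a\circ G$, with $m=\lceil N/\log^2n\rceil$. Lemma 3 gives $|\mathcal L|=e^{o(N)}$. A uniformly random sign vector differs from a given pattern in fewer than $N/4$ places with probability at most $e^{-N/8}$. Hence, for large $n$, there is $\theta\in\{-1,1\}^G$ that differs from every member of $\mathcal L$ in at least $N/4$ places.

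Set $n_0=1$ and $\mu_j=2^{-j-2}/n_{j-1}$. Fix disjoint open balls $O_j\subset[2/3,1]^k$. Choose $n_1<n_2<\cdots$ successively, and attach the subscript $j$ to the objects above at $n=n_j$. Each $n_j$ is taken so large that $1/\mu_j\le\log n_j$, that $h_j^s\le0.1$, and that $G_j$ can be placed with its $h_j$-neighborhood inside $O_j$. It is also taken large enough for the estimates in Appendix B, which do not depend on later choices.

Let $I=[0,1/3]^k$. Let $p_*$ be smooth, equal to $0.55$ on $I$, equal to $1-e^{-1}$ on $[2/3,1]^k$, and between these values elsewhere. Let $\chi$ be smooth and supported in the ball of radius $1/3$, with $0\le\chi\le\chi(0)=1$. Define

$$
p_0(x)=p_*(x)+\sum_j\sum_{g\in G_j}\theta_j(g)\,h_j^s\,\chi\{(x-g)/h_j\}.
$$

The bumps have disjoint supports and uniformly bounded $C^s$ norms, and $h_j\to0$. Thus $p_0\in C^s$, and its values lie in $[1/2,3/4]$.

### 4.2 The Designs

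The random design is

$$
Q=\Big(1-\sum_j\mu_j\Big)\operatorname{Unif}(I)+\sum_j\mu_j\operatorname{Unif}(G_j).
$$

In the fixed design, the covariates with indices in $(n_{j-1},n_j]$ include $\lceil n_j\mu_j/N_j\rceil$ copies of each point of $G_j$. The remaining ones are distinct points of a lattice in $I$ with spacing of order $n_j^{-1/k}$.

## 5. Conclusion and Discussion

Under (1) and (2), the posterior is consistent for all designs and all Hölder response functions bounded away from zero and one if and only if $q\ge k$. The dimension-dependent tail used by van der Vaart and van Zanten (2009) is therefore needed for consistency itself. Giving each $a_d^k$ a gamma prior achieves $q=k$, and the inverse-gamma prior on $\alpha$ can be kept. When $q<k$, the flexible link has the same thresholds as the probit and logit links.

The thresholds describe the worst case over designs, and our random design has a discrete component. We have not decided the boundary values of $s$, or the case of merely continuous $p_0$ under inverse-gamma priors with $k\le2$. The results are asymptotic and do not bear on the empirical comparisons of Li et al. (2016).

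## Appendix A. Proofs of the Lemmas

**Proof of Lemma 1.** For $z\in\mathbb C^m$ put $\hat z(\omega)=\sum_iz_ie^{\mathrm i\omega\cdot u_i}$. The quadratic form of the kernel matrix is

$$
K[z]=\int|\hat z(\omega)|^2\phi(\omega)\,d\omega,
$$

where $\phi$ is the standard normal density on $\mathbb R^k$. Let $\rho^2=2\Lambda+2\log(2k+1)$.

On $\{\pm\omega_d>\rho\}$ we have $\phi(\omega)\le e^{-\rho^2/2}\phi(\omega\mp\rho e_d)$. This region therefore contributes at most $e^{-\rho^2/2}K[Vz]$, where $V=\operatorname{diag}(e^{\pm\mathrm i\rho u_{i,d}})$. Call these $2k$ matrices $V_1,\dots,V_{2k}$.

For the central cube $[-\rho,\rho]^k$, let $\Gamma(u)=\sum_vK(u,v)$, summed over the centers $v$. Then $V_0=\operatorname{diag}\{e^{-k/2}/\Gamma(u_i)\}$ has entries in $(0,1]$. For a multi-index $\mathbf l$, define

$$
T_{v,\mathbf l}(z)=\sum_i(V_0z)_i\,K(u_i,v)\frac{(u_i-v)^{\mathbf l}}{\sqrt{\mathbf l!}}.
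$$

Expanding the exponentials gives, with the first identity valid for each $v$,

$$
\sum_{\mathbf l}|T_{v,\mathbf l}(z)|^2=K[V_0z],\qquad
\hat z(\omega)=e^{k/2}\sum_ve^{\mathrm i\omega\cdot v}\sum_{\mathbf l}\frac{(\mathrm i\omega)^{\mathbf l}}{\sqrt{\mathbf l!}}T_{v,\mathbf l}(z).
$$

Impose $T_{v,\mathbf l}(z)=0$ for all $v$ and all $|\mathbf l|<r$. These are at most $R=Mr^k$ linear constraints. On the central cube, the Cauchy–Schwarz inequality then gives

$$
|\hat z(\omega)|^2\le e^kM^2K[V_0z]\sum_{l\ge r}\frac{(k\rho^2)^l}{l!}\le M^2e^{k+ek\rho^2-r}K[V_0z].
$$

With $r=\lceil C\Lambda\rceil$, every constrained $z$ thus satisfies

$$
K[z]\le\frac{e^{-\Lambda}}{2k+1}\sum_{l=0}^{2k}K[V_lz].
$$

Take $z=Dy$, and require also that each $V_ly$ be orthogonal to the first $j$ eigenvectors of $\Sigma$. The $V_l$ are contractions that commute with $D$. Hence $y^*\Sigma y\le e^{-\Lambda}\lambda_{j+1}|y|^2$ on a subspace of codimension at most $R+(2k+1)j$. The Courant–Fischer theorem completes the proof. ∎

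**Proof of Lemma 2.** Let $\sigma_S^2(u)$ be the variance of $Z(u)-Z_S(u)$. It is positive for $u\notin S$, because $K$ is strictly positive definite. Except with probability $n2^ne^{-2n^2}\le e^{-n^2}$,

$$
|Z(u)-Z_S(u)|\le2n\sigma_S(u)\quad\text{for all }u\in F,\ S\subset F.
$$

Suppose this holds and the conclusion fails. Start from the empty set and repeatedly add a point whose sign is predicted incorrectly. This produces distinct points $u_1,\dots,u_m$. At each step $t$ lies between the prediction and the true value, so

$$
|Z(u_i)-t|\le2n\sigma_i\quad(i\le m),\qquad \sigma_i=\sigma_{\{u_1,\dots,u_{i-1}\}}(u_i). \tag{5}
$$

We bound the probability of (5) for a fixed sequence. The covariance matrix of $(Z(u_i)/\sigma_i)_{i\le m}$ has determinant one, and (5) confines this vector to a fixed ball of radius $2n\sqrt m$. Bounding each coordinate in an eigenbasis separately, the probability is at most

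$$
\prod_i\min(1,2n^2\lambda_i^{-1/2})
\le(2n^2)^m\exp\Big\{-\frac12\sum_i(\log\lambda_i)_+\Big\}
=(2n^2)^m\exp\Big\{-\frac14\sum_i|\log\lambda_i|\Big\}.
$$

Apply Lemma 1 with $j=\lfloor m/(4k+4)\rfloor$, noting that $R\le m/2$. It gives $\lambda_{m+1-i}\le e^{-\Lambda}\lambda_i$ for $i\le j$, so $\sum_i|\log\lambda_i|\ge j\Lambda$. Summing over at most $n^m$ sequences gives $(2n^3)^me^{-j\Lambda/4}\le e^{-cm\Lambda}$. Finally, $e^{-n^2}\le e^{-m\Lambda}$. ∎

**Proof of Lemma 3.** A family of at most $n$ real polynomials of degree at most $\Delta$ in $l$ variables has at most $(50\Delta n)^l$ sign vectors. This is Warren's (1968) bound in the form that allows zero signs (Matoušek, 2002, Theorem 6.2.1).

There are at most $(n+1)^m$ choices of $S$. For each, $Z_S(u)-t$ is linear in $t$ and the values on $S$, which proves the first claim.

On $a\circ G$ with grid spacing $h$, every kernel entry is a monomial of degree at most $kn^2$ in the $k$ variables $\exp(-a_d^2h^2/2)$. Multiply $Z_S(u)-t$ by the positive determinant of the kernel matrix on $S$. The result is a polynomial of degree at most $Cn^3$ in at most $m+k$ variables, which proves the second claim. ∎

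**Proof of Lemma 4.** Write $Z(u)=e^{-|u|^2/2}\sum_{\mathbf l}\zeta_{\mathbf l}u^{\mathbf l}/\sqrt{\mathbf l!}$ with independent standard normal coefficients. By the Schur test, the linear map from $\ell_2$ to $L_2(\nu)$ taking the coefficients to $Z\circ f_l$ has norm at most $\sqrt\eta$. Hence $Y$ is $L\sqrt{2\eta}$-Lipschitz under $\ell_2$ shifts, and the Gaussian concentration inequality applies. ∎

## Appendix B. Proof of Theorem 1

Let $L_n(p)$ be the likelihood ratio of $p$ to $p_0$, so that $\Pi(U\mid D_n)=\int_UL_n\,d\Pi/\int L_n\,d\Pi$. Fix $n=n_j$ and $U=U_{1/100}$. Put $F=G_1\cup\dots\cup G_j$. This set has at most $2N$ points, at mutual distances at least $h$.

**Step 1: A typical event.** Call an observation in $I$ *crowded* if another observation has its covariate within $A^{-1}\log n$, and *isolated* otherwise. Let $n_g$ and $\bar y_g$ be the number of responses at $g$ and their mean. Let $E_j$ be the event that

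* all $n$ covariates lie in $I\cup F$, and at most $N$ are crowded;
* $n_g\ge n\mu_j/(2N)$ for every $g\in G_j$;
* $n_g\{\bar y_g-p_0(g)\}^2\le2\log n$ for every observed $g\in F$.

In the random design, a later grid is sampled with probability at most $2^{-j-2}$. The expected number of crowded observations is at most $Cn^2(A^{-1}\log n)^k=o(N)$, because $\gamma>2q/(k+q)$. The second condition holds with probability tending to one, by Chernoff's bound.

In the fixed design, $\gamma>q/k$ gives $A^{-1}\log n=o(n^{-1/k})$. At most $2n_{j-1}$ observations are then crowded, and the first two conditions hold surely.

Hoeffding's inequality handles the third condition in both designs. We may therefore assume that $P_0(E_j^c)\le2^{-j}$.

**Step 2: The denominator.** We show that on $E_j$,

$$
\int L_n\,d\Pi\ge e^{-CN\log n}. \tag{6}
$$

Fix a compact set $\Xi$ of positive prior mass for $\xi$, and let $\zeta$ be standard normal. Uniformly on $\Xi$, the mean $EH_\xi(\tau\zeta)$ tends to $1-e^{-1}$ as $\tau\to0$ and to $1/2$ as $\tau\to\infty$. It therefore equals $0.55$ at some $\tau_\xi\in[c,C]$. It is also locally Lipschitz in $\tau>0$, uniformly in $\xi$, by the total variation bound for normal distributions.

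Restrict to $\xi\in\Xi$, $|\sqrt\alpha-\tau_\xi|\le1/n$ and $a\in[A,2A]^k$. By (1), this costs a factor of at least $e^{-CN}$. Fix such hyperparameters.

Let $X$ consist of $F$ and the isolated covariates. The value of $W$ at a point of $X$ has covariance at most $e^{-(\log n)^2/2}$ with its value at any other point of $X$ or at any crowded covariate. The covariance matrix of $W_X$ thus has eigenvalues within $n^{-2}$ of one. Since $|X|\le2n$, the density of $W_X$ is at least half that of independent $N(0,1-n^{-2})$ variables.

Condition on $W_X$ with $\max|W_X|\le n$. At the crowded covariates, the conditional means are uniformly $o(1)$ and the conditional variances are at most one. Šidák's (1967) inequality states that $P(|Y_i|\le r_i\ \forall i)\ge\prod_iP(|Y_i|\le r_i)$ for a centered Gaussian vector $Y$. Hence, with conditional probability at least $c^N$, we have $p\in[1/2,3/4]$ at all crowded covariates. The conditional expectation of their likelihood ratio is therefore at least $e^{-CN}$.

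Now integrate $W_X$ over $[-n,n]^X$ against the product density. Each isolated observation contributes at least $1-C/n$, by the choice of $\alpha$. For $g\in F$, restrict to $|p(g)-p_0(g)|\le1/n$. This has probability at least $c/n$, and on it the likelihood ratio at $g$ is at least $(1-C/n)^n$. Multiplying these bounds proves (6).

**Step 3: The numerator.** Let $\mathrm{KL}$ denote the Bernoulli divergence. The likelihood ratio at $g\in F$ is

$$
\exp\big[n_g\,\mathrm{KL}\{\bar y_g,p_0(g)\}-n_g\,\mathrm{KL}\{\bar y_g,p(g)\}\big].
$$

Bound the first divergence by the chi-square divergence and the second by Pinsker's inequality. On $E_j$ this gives

$$
L_n(p)\le L_n^I(p)\exp\Big[CN\log n-\sum_{g\in G_j}n_g\{p(g)-p_0(g)\}^2\Big], \tag{7}
$$

where $L_n^I$ is the likelihood ratio of the observations in $I$ and $E_0L_n^I(p)=1$. We cover $U$ by three sets.

*(i) $p\in U$ and $\min_da_d\ge B$.* Let $\nu$ be uniform on $I$ in the random design, and uniform on the lattice points used at stage $j$ in the fixed design. The design measure dominates $3\nu/4$. On $I$, the inequality $W\ge0$ implies $p-p_0>0.08$, whatever $\alpha$ and $\xi$ are. Thus $p\in U$ forces $\nu(W\ge0)\le1/6$.

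The function $\psi(z)=\min(1,10z_+)$ is at most $1\{z\ge0\}$, and $E\psi(\zeta)>1/3$. Since $B\le n^{1/k}$, Lemma 4 applies in both designs with $\eta=CB^{-k}$. This set therefore has prior mass at most $2\exp(-cNn^{k\kappa})$.

*(ii) $\min_da_d<B$ and the sign vector of $W$ on $G_j$ is not in $\mathcal L_j$.* Some direction has $a_dh\le n^{-\kappa}$. Covering each grid line in that direction shows that $a\circ G_j$ is $M$-covered with $M\le2Nn^{-\kappa}$. Apply Lemma 2 with $t=0$, $m=\lceil N/\log^2n\rceil$ and $\Lambda=\log^6n$. The prior mass of this set is at most $2\exp(-cN\log^4n)$.

*(iii) The sign vector is in $\mathcal L_j$.* At least $N/4$ grid points then have $\operatorname{sgn}W(g)\ne\theta_j(g)$, and at these points $|p(g)-p_0(g)|\ge h^s$. By (4), the sum in (7) is at least $n\mu_jh^{2s}/8\ge Nn^\kappa$.

Combining the three cases with (7),

$$
E_0\Big(1_{E_j}\int_UL_n\,d\Pi\Big)\le e^{-cN\log^4n}.
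$$

By (6) and Markov's inequality, the probabilities $P_0\{\Pi(U\mid D_{n_j})>1/n_j\}$ are summable. The Borel–Cantelli lemma finishes the proof. ∎

## Appendix C. Proof of Theorem 2

Let $k'=\max(k,q)$. By (3) and the hypothesis on $s$, we can choose $\gamma$ with

$$
k'/(2s+k')<\gamma<\min(1,\gamma_0).
$$

Put $T=n^\gamma$ and fix $\varepsilon\in(0,1)$.

**Step 1: The denominator.** Put $A=n^{1/(2s+k')}$ and $\delta=A^{-s}$. We use two facts from van der Vaart and van Zanten (2009, Lemmas 4.3 and 4.6) about $Z(2A\,\cdot)$ on $[0,1]^k$, valid for large $A$.

* Each $f\in C^s$ is within $C\delta$, uniformly, of an element of the reproducing kernel Hilbert space with squared norm at most $CA^k$. The constants in their proof depend on $f$ only through its $C^s$ norm.
* The centered uniform ball of radius $\delta$ has probability at least $\exp\{-CA^k\log^{k+1}(A/\delta)\}$.

Restrict $\xi$ to a compact set of positive prior mass, $\alpha$ to $[1,2]$, and $a$ to $[A,2A]^k$. After the substitution $x\mapsto a\circ x/(2A)$, the functions $H_\xi^{-1}(p_0)/\sqrt\alpha$ extend to $[0,1]^k$ with uniformly bounded $C^s$ norms. The two facts, the Cameron–Martin bound for shifted balls, and (1) give

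$$
\Pi(\|p-p_0\|_\infty\le C\delta)\ge\exp(-Cn\delta^2\log^{k+1}n).
$$

Average each observation's log likelihood ratio over the prior conditioned on this ball. The averages are independent, are bounded by $C\delta$ in absolute value, and have means at least $-C\delta^2$. Jensen's and Hoeffding's inequalities and the Borel–Cantelli lemma yield

$$
\int L_n\,d\Pi\ge e^{-o(T)}\quad\text{almost surely.} \tag{8}
$$

**Step 2: Reduction to tests.** Let $\mathsf P$ be the joint law of parameters drawn from $\Pi$ and data generated from them. It suffices to find tests $\varphi_n$, possibly using auxiliary randomization, such that for large $n$

$$
P_0(\varphi_n=1)\le e^{-cT},\qquad \mathsf P(p\notin U_\varepsilon,\ \varphi_n=0)\le e^{-cT}. \tag{9}
$$

Indeed, the second probability equals $E_0\{(1-\varphi_n)\int_{U_\varepsilon^c}L_n\,d\Pi\}$. Consistency then follows from (8), Markov's inequality and the Borel–Cantelli lemma.

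By (2) we may discard the event $\max_da_d>T^{1/q}$. Put $b_d=\lceil a_d\rceil$, and partition $[0,1]^k$ into at most $CT^{k/q}$ cells with sides $1/b_d$. There are polynomially many vectors $b$. We construct tests for each $b$ and reject if any of them rejects.

In a fixed design, call every cell *heavy*. In a random design, call a cell heavy if its $Q$-mass is at least $1/T$. For some $\kappa>0$ and large $n$, both $T$ and the number of heavy cells are at most $n^{1-\kappa}$. Let $\Omega$ be the union of the heavy cells. By Hoeffding's inequality given the parameters, outside an event of $\mathsf P$-probability $e^{-cn}$ the condition $p\notin U_\varepsilon$ implies one of

$$
\sum_{i:\,x_i\in\Omega}|p(x_i)-p_0(x_i)|\ge\varepsilon n/4, \tag{10}
$$

$$
\int_{\Omega^c}|p-p_0|\,dQ\ge\varepsilon/2. \tag{11}
$$

The second alternative occurs only in a random design.

Fix an integer $\ell\ge64/\varepsilon$. For $1\le l<\ell$ put $t_l=H_\xi^{-1}(l/\ell)/\sqrt\alpha$. Then $\tilde p=\ell^{-1}\sum_l1\{W>t_l\}$ satisfies $0\le p-\tilde p\le1/\ell$.

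**Step 3: Heavy cells.** Condition on the covariates and hyperparameters. Let $m=\lceil n^{1-\kappa/2}\rceil$, and obtain $\tilde a$ by rounding each $a_d$ down to a multiple of $e^{-m}$. There are at most $e^{Cm}$ possible vectors $\tilde a$.

The difference $W(x_i)-Z(\tilde a\circ x_i)$ has variance at most $ke^{-2m}$, and $P\{|W(x_i)-t_l|\le e^{-m/2}\}\le e^{-m/2}$. Hence rounding changes none of the signs of $W(x_i)-t_l$, except with probability $Cne^{-m/2}$.

Apply Lemma 2 to $\{\tilde a\circ x_i:x_i\in\Omega\}$, with $\Lambda=\log^2n$ and each threshold $t_l$. By Lemma 3, except with probability $e^{-cm}$, the vector $(\tilde p(x_i))_{x_i\in\Omega}$ belongs to a list of size $e^{Cm\log n}=e^{o(n)}$. After taking the union over $\tilde a$, this list depends only on $b$ and the covariates.

Reject if some member $v$ of the list satisfies

$$
\sum_{i:\,x_i\in\Omega}\operatorname{sgn}\{v_i-p_0(x_i)\}\,\{y_i-p_0(x_i)\}>\varepsilon n/16.
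$$

Under $P_0$ this has probability at most $e^{-cn}$, by Hoeffding's inequality and a union bound. Under (10), the sum for $v=\tilde p$ has conditional mean at least $\varepsilon n/4-2n/\ell\ge\varepsilon n/8$. If $\tilde p$ is listed, the test therefore accepts with probability at most $e^{-cn}$.

**Step 4: The remaining cells.** Split each cell into $r^k$ congruent subcells, and let $x^\circ$ be the center of the subcell containing $x$. Define

$$
\psi(z,z')=\min\Big\{1,\ \frac{|z-z'|}{\rho}+\sum_l\Big(2-\frac{|z-t_l|}{\rho}\Big)_+\Big\}.
$$

If $\psi(z,z')<1$, no threshold lies between $z$ and $z'$. Consequently

$$
|p(x)-p(x^\circ)|\le1/\ell+\psi\{W(x),W(x^\circ)\}.
$$

Given the hyperparameters, the last term has mean at most $\sqrt k/(r\rho)+C\ell\rho$. Choose the constant $\rho$, and then the constant $r$, so that this mean and the oscillation of $p_0$ on each subcell are at most $\varepsilon/64$.

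Each cell outside $\Omega$ has mass below $1/T$, and $a_d/b_d>1/2$ unless $b_d=1$. Summing the kernel over cells shows that Lemma 4 applies with $\nu=Q|_{\Omega^c}$, $f_1(x)=a\circ x$, $f_2(x)=a\circ x^\circ$ and $\eta=C/T$. Write $f=p-p_0$. Except with prior probability $2e^{-cT}$,

$$
\int_{\Omega^c}|f(x)-f(x^\circ)|\,dQ\le\varepsilon/16.
$$

Let $\bar f$ be the $Q$-average of $f$ on each subcell. Then $\int_{\Omega^c}|f-\bar f|\,dQ\le\varepsilon/8$, and (11) implies

$$
\int\bar f^{\,2}\,dQ\ge\varepsilon^2/16. \tag{12}
$$

There may be many more subcells than observations. We therefore test (12) through coincidences, an idea from sparse multinomial testing (Paninski, 2008).

Put $J=\lceil n^2/T\rceil\ge n$. The number of subcells is $o(J)$, because $\gamma<2q/(k+q)$. Using auxiliary uniform variables, split each subcell $S$ into $\lfloor JQ(S)\rfloor$ bins of probability $1/J$ and a discarded remainder. The total discarded mass is $o(1)$. Use a Poisson number of observations with mean $n/2$, accepting if this number exceeds $n$. The truncation changes probabilities by at most $e^{-cn}$.

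For a bin with exactly two observations, record the product of their residuals $y_i-p_0(x_i)$. For every other bin, record zero. Without truncation, these variables are independent and bounded by one in absolute value. Each has mean $\varpi\bar f^{\,2}$ and variance at most $\varpi$, where

$$
\varpi=\tfrac12\{n/(2J)\}^2e^{-n/(2J)},\qquad J\varpi\ge cT.
$$

Their sum has mean zero under $P_0$, and mean at least $J\varpi\varepsilon^2/32$ under (12). Reject when it exceeds $J\varpi\varepsilon^2/64$. Bernstein's inequality bounds both error probabilities by $e^{-cT}$. Together with Step 3, this proves (9). ∎

## Appendix D. Proof of Theorem 3

Appendix C applies without change. For the counterexample, the link $H$ is now symmetric, so $EH(\tau\zeta)=H(0)=1/2$ for all $\tau$. A small $\alpha$ could then keep $p$ close to $1/2$ on $I$. We add observations that rule this out.

**Construction.** Take $p_*$ with values in $[1/2,3/4]$, equal to $1/2$ on $I\cup[2/3,1]^k$ and to $3/4$ on $[0.45,0.55]^k$. Place further cubic grids $G_j'$, with their $h_j$-neighborhoods, in disjoint balls inside the last cube. At $n=n_j$, the grid $G_j'$ has spacing $1/B$ and $N'$ points, with $N'\sim N\log^2n$.

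Let $\varrho\ge8$ be an integer constant, fixed below. In the random design, transfer mass $\varrho N'/n\le\mu_j$ from $I$ to the uniform distribution on $G_j'$. In the fixed design, use each point of $G_j'$ exactly $\varrho$ times at stage $j$. The design measure still dominates $\nu/2$.

Include the earlier grids $G_l'$, $l<j$, in $F$. Modify $E_j$ to allow covariates in $G_j'$, and require that their number lie in $[\varrho N'/2,2\varrho N']$ and that their mean response be at least $0.7$. We can again arrange $P_0(E_j^c)\le2^{-j}$.

**Denominator.** In Step 2 of Appendix B, take $\alpha\in[1,2]$ and add $G_j'$ to $X$. Restrict to $|p(g)-3/4|\le1/\varrho$ on $G_j'$. These points contribute at least $(c/\varrho)^{N'}(1-4/\varrho)^{2\varrho N'}$. Since $N\log n=o(N')$, for large $n$ we have on $E_j$

$$
\int L_n\,d\Pi\ge\exp(-C_1N'\log\varrho),
$$

where $C_1$ does not depend on $\varrho$.

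**Numerator.** Inequality (7) holds with $L_n^I$ replaced by the likelihood ratio $L_n'$ of the observations in $I\cup G_j'$. Cases (ii) and (iii) are unchanged. Split case (i), in which $\min_da_d\ge B$, into three parts.

* *The average of $p$ on $G_j'$ is at most $0.65$.* A change of measure and Hoeffding's inequality give $E_0\{1_{E_j}L_n'(p)\}\le e^{-\varrho N'/400}$. Fix $\varrho$ so that $\varrho/400>2C_1\log\varrho$.
* *The average exceeds $0.65$ and $\alpha\le\alpha_0$.* Apply Lemma 4 to $H(\sqrt\alpha\,\cdot)$ and the uniform measure on $G_j'$, with $\eta=C/N'$. The prior mass is at most $2e^{-cN'/\alpha_0}$. Fix $\alpha_0$ so that $c/\alpha_0>2C_1\log\varrho$.
* *$\alpha>\alpha_0$ and $p\in U_\varepsilon$.* Put $\psi(z)=|H(\sqrt{\alpha_0}z)-1/2|$ and $\varepsilon=E\psi(\zeta)/4$. On $I$ we have $\psi(W)\le|p-p_0|$, so $\int\psi(W)\,d\nu<2\varepsilon$. Lemma 4 bounds the prior mass by $2e^{-cB^k}$.

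Thus $E_0(1_{E_j}\int_{U_\varepsilon}L_n\,d\Pi)\le\exp\{-2C_1N'\log\varrho+o(N')\}$, and the proof ends as in Appendix B. ∎
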